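# SHARP HIERARCHICAL TENSOR RANKS OF ELECTRONIC WAVE FUNCTIONS WITH CUSPS OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine the tensor ranks required to approximate a bound state of an atom or molecule in $L^2$. We treat every exponentially decaying eigenfunction of the Coulomb Hamiltonian with $d\ge2$ electrons which is symmetric or antisymmetric, with or without spin. If a group $I$ of electrons is separated from the others, the $k$-th eigenvalue of the reduced density matrix has the exact order
$$\big(k^{-1}(\log k)^{\nu_I-1}\big)^{(8+2\kappa)/3},\qquad \nu_I=\min\{|I|,\,d-|I|,\,\nu\}.$$
Here, $\kappa$ is the order to which the wave function vanishes where two electrons meet, and $\nu$ is the largest number of pairs which can meet simultaneously without additional vanishing. No non-degeneracy condition is imposed, so spin-polarized states are included. This yields the exact order of all hierarchical ranks and of the canonical rank. The constants depend on the state and on $d$.

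*2020 Mathematics Subject Classification.* Primary 41A46; Secondary 35J10, 41A63, 81V55.

*Key words and phrases.* Low-rank approximation, hierarchical tensor decomposition, electronic Schrödinger equation, reduced density matrices.

## 1. Introduction

The cost of a hierarchical tensor approximation is governed by the decay of the singular values which arise when one group of variables is separated from the rest. Gajendran, Harbrecht, and von Rickenbach [7] analyzed this format on products of $d$ domains in $\mathbb R^n$, following [9, 15]. For isotropic smoothness, their rates deteriorate with the size of the group. For mixed smoothness of order $p$, the rank $R$ gives essentially the error $R^{-2p/n}$ in every vertex of the tree, where *essentially* means that logarithmic factors are ignored.

The standard example of a high-dimensional function with mixed smoothness is the electronic wave function [19]. It has mixed regularity of every order $p<3/4$, see [13], which suggests an error of about $R^{-1/2}$. But a bound for a whole smoothness class does not tell us which ranks this function actually needs. That is the question we answer here.

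The squared singular values are the eigenvalues of the reduced density matrices, and much is known if a single electron is separated. Friesecke [6] showed that the rank is infinite. Sobolev [17] proved that $k^{8/3}$ times the $k$-th eigenvalue has a limit. This limit is zero for wave functions which vanish where two electrons meet, and for these he obtained the bound $\mathcal O(k^{-10/3})$ in [18]. For recent work on the one-particle asymptotics, see also Fournais and Sobolev [5]. For larger groups $I$, the best bound we know from the literature is Hearnshaw's [10]. It reads $\mathcal O(k^{-1-7/(3L)})$ with $L=\min\{|I|,d-|I|\}$ and thus suffers from the curse of dimension.

We prove matching upper and lower bounds for all groups and all exponentially decaying symmetric or antisymmetric eigenfunctions. To each such state we attach two integers $\kappa\ge0$ and $1\le\nu\le d/2$, which describe how it vanishes where electrons meet. Theorem 5.4 states that the eigenvalues satisfy
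$$\lambda_I(k)\sim\Big(\frac{(\log k)^{\nu_I-1}}{k}\Big)^{(8+2\kappa)/3},\qquad \nu_I=\min\{|I|,d-|I|,\nu\}.\tag{1.1}$$
The algebraic rate is therefore the same in all vertices of every tree, and the decay is never faster than algebraic. Spin-polarized states have $\kappa\ge1$, so their exponent is at least $10/3$ for groups of any size. We show that it equals $10/3$ for highly charged spin-polarized ions with closed shells.

The main difficulty is that many pairs of electrons can approach each other at unrelated scales. Each pair has to contribute both its $\kappa$ orders of vanishing and one further order from the equation. We obtain this from a pointwise estimate of mixed differences, Theorem 4.2, which holds uniformly near all collisions. Its proof alternates between the Newton potential, which gains one order, and a local estimate, which restores the vanishing.

Three ingredients go back to earlier work. Expansions of Coulombic wave functions which start with a harmonic polynomial are found in [11]. The cusp constant $1/(4\kappa+4)$ is due to Kato [12] and to Pack and Byers Brown [14]. Tensor product wavelets were used for correlation factors by Flad, Hackbusch, and Schneider [3].

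Section 2 fixes the setting. In Section 3, we study the vanishing of the wave function, and in Section 4 its mixed differences. Section 5 contains the proof of (1.1). Ranks and examples are discussed in Section 6, and Section 7 concludes the article. A local estimate for the Laplacian is proven in Appendix A.

We write $A\lesssim B$ if $A\le CB$ with a constant that may depend on the state and on fixed orders, but not on points, step sizes, levels, or ranks. If $A\lesssim B\lesssim A$, we write $A\sim B$.

## 2. Preliminaries

**2.1. Notation.** The electrons $1,\dots,d$, where $d\ge2$, have the positions $\mathbf x=(x_1,\dots,x_d)\in\mathbb R^{D}$ with $D=3d$. The nuclei are indexed by a finite set $\mathcal N\ne\emptyset$ and have fixed positions $x_c\in\mathbb R^3$ and charges $Z_c>0$. A *matching* is a set of disjoint pairs of electrons. We set $\langle\mathbf x\rangle=1+|\mathbf x|$ and denote open balls by $B_t(\mathbf y)$. The *order* of a continuous function $u$ at $\mathbf y$ is
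$$\operatorname{ord}_{\mathbf y}u:=\sup\{k\in\mathbb N_0: u(\mathbf y+\xi)=\mathcal O(|\xi|^k)\text{ as }\xi\to0\}.$$

**2.2. Bound states.** We consider the equation
$$(-\Delta+V)f=Ef,\qquad V(\mathbf x)=\sum_{1\le a<c\le d}\frac1{|x_a-x_c|}-\sum_{a=1}^d\sum_{c\in\mathcal N}\frac{Z_c}{|x_a-x_c|}.\tag{2.1}$$
Each electron has $q\ge1$ spin states, so $f$ takes values in $(\mathbb C^q)^{\otimes d}$. Throughout, $f$ is a *bound state*. By this we mean a nonzero $H^2$-solution of (2.1) such that

- $|f(\mathbf x)|\lesssim e^{-\alpha|\mathbf x|}$ for some $\alpha>0$, and
- $|f|$ is invariant under permutations of $x_1,\dots,x_d$.

The first property holds for discrete eigenvalues [2, 19]. The second holds for fermions and for bosons.

The function $f$ is continuous [12]. It is real analytic on the connected open set where $V$ is regular. Near a point where $x_1=x_2$ is the only collision, there holds
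$$f=f_1+|x_1-x_2|f_2\quad\text{with real analytic }f_1,f_2,\tag{2.2}$$
see [4, Theorem 1.4] and the subsequent remarks.

**2.3. Singular value decomposition.** Let $\emptyset\ne I\subsetneq\{1,\dots,d\}$ and let $\bar I$ be its complement. We regard $f$ as the kernel of a Hilbert–Schmidt operator between the position and spin variables of $\bar I$ and those of $I$. Its squared singular values $\lambda_I(1)\ge\lambda_I(2)\ge\dots$ are, up to normalization, the eigenvalues of the $|I|$-particle reduced density matrix. We have $\lambda_I=\lambda_{\bar I}$, and the best approximation of rank $R$ has the $L^2$-error
$$e_I(R)=\Big(\sum_{k>R}\lambda_I(k)\Big)^{1/2}.$$
For a binary dimension tree with non-root vertices $\mathcal T$, the truncated hierarchical tensor decomposition $f^{HT}$ with ranks $(R_I)_{I\in\mathcal T}$ satisfies
$$\|f-f^{HT}\|_{L^2}^2\le\sum_{I\in\mathcal T}e_I(R_I)^2,\tag{2.3}$$
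compare [8] and [7, Theorem 4.3].

**2.4. A local estimate.** A *Coulomb weight* is a function
$$\mathcal V=1+\sum_i\operatorname{dist}(\cdot,A_i)^{-1},$$
where the $A_i\subset\mathbb R^D$ are finitely many affine subspaces of codimension three. The weight may change from line to line. Constants may depend on the number of subspaces, but never on their location. For all $\mathbf x,\mathbf y$ and $r>0$, we have
$$\int_{B_r(\mathbf y)}\mathcal V\lesssim r^{D-1}(1+r),\qquad \int_{B_r(\mathbf y)}\frac{\mathcal V(\mathbf x')}{|\mathbf x-\mathbf x'|^{D-2}}\,\mathrm d\mathbf x'\lesssim r(1+r).\tag{2.4}$$
The second bound follows from the first by a dyadic decomposition around $\mathbf x$. Note that $|\Delta f|\lesssim\mathcal V|f|$.

**Lemma 2.1.** *Let $k\in\mathbb N_0$ and $0<t\le1$. Let $u$ be continuous on $B_t(\mathbf y)$ with*
$$|u|\le\beta,\qquad|\Delta u(\mathbf y+\xi)|\le\frac\beta t\Big(\frac{|\xi|}t\Big)^{\max\{k-1/2,\,0\}}\mathcal V(\mathbf y+\xi).$$
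*Then there is a harmonic polynomial $P$ of degree at most $k$ such that*
$$|P(\xi)|\lesssim\beta,\qquad|u(\mathbf y+\xi)-P(\xi)|\lesssim\beta(|\xi|/t)^{k+1/2}\qquad\text{for }|\xi|<t.\tag{2.5}$$
*If $\operatorname{ord}_{\mathbf y}u\ge k$, then $P$ is homogeneous of degree $k$ and*
$$|u(\mathbf y+\xi)|\lesssim\beta(|\xi|/t)^k.\tag{2.6}$$

We call $P$ the *Taylor polynomial* of order $k$. It is determined by $u(\mathbf y+\xi)-P(\xi)=o(|\xi|^k)$ and depends linearly on $u$.

## 3. Vanishing at collisions

**3.1. The numbers $\kappa$ and $\nu$.** We first show that the vanishing of $f$ at a point always comes with a uniform estimate.

**Lemma 3.1.** *Let $\operatorname{ord}_{\mathbf y}f\ge k$ and $0<t\le1$. Then (2.5) and (2.6) hold for $u=f$ and $\beta=\sup_{B_t(\mathbf y)}|f|$, with a harmonic polynomial $P$ which is homogeneous of degree $k$. Moreover, $P=0$ if and only if $\operatorname{ord}_{\mathbf y}f\ge k+1$.*

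*Proof.* For $k=0$, the estimates follow directly from Lemma 2.1. Suppose that they hold for $k$. If $\operatorname{ord}_{\mathbf y}f\ge k+1$, then $P=0$. Conversely, if $P=0$, then $|f|\lesssim\beta(|\xi|/t)^{k+1/2}$. Since $|\Delta f|\lesssim\mathcal V|f|$, Lemma 2.1 then applies with $k+1$, and its polynomial has no terms of degree at most $k$. This proves the last assertion and the estimates for $k+1$. □

For $1\le m\le d/2$, we define
$$\Sigma_m:=\{x_1=x_2,\ \dots,\ x_{2m-1}=x_{2m}\},\qquad o_m:=\min_{\mathbf y\in\Sigma_m}\operatorname{ord}_{\mathbf y}f.$$
By symmetry, any other matching of $m$ pairs gives the same $o_m$. The two invariants of $f$ are
$$\kappa:=o_1,\qquad\nu:=\max\{m\le d/2: o_m=m\kappa\}.\tag{3.1}$$

**Lemma 3.2.** *The number $\kappa$ is finite. There holds $o_m=m\kappa$ for $m\le\nu$ and $o_m\ge m\kappa+1$ for $m>\nu$.*

*Proof.* Suppose that $f$ has infinite order at a point where (2.2) holds. Since $|x_1-x_2|$ is not a rational function, all homogeneous Taylor terms of $f_1$ and $f_2$ vanish there. Hence $f=0$ on an open set, and by analyticity everywhere. This contradiction shows $\kappa<\infty$.

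The other assertions follow from $o_{m+m'}\ge o_m+o_{m'}$, which we prove next. Let $\mathbf y\in\Sigma_{m+m'}$ have finite order $k$, and let $P\ne0$ be the polynomial from Lemma 3.1. Let $|\xi|<1$, let $\xi'$ be its orthogonal projection onto $\Sigma_m$, and let $k'\le o_m$ be finite. Lemma 3.1 at the point $\mathbf y+s\xi'$ with $t=s$ gives, for small $s$,
$$|f(\mathbf y+s\xi)|\lesssim|\xi-\xi'|^{k'}\sup_{B_{2s}(\mathbf y)}|f|\lesssim|\xi-\xi'|^{k'}s^k.$$
Letting $s\to0$, we find $|P(\xi)|\lesssim\operatorname{dist}(\xi,\Sigma_m)^{k'}$.

Choose linear coordinates which include the differences $z_l=x_{2l-1}-x_{2l}$. Then every monomial of $P$ has degree at least $o_m$ in $z_1,\dots,z_m$. In the same way, it has degree at least $o_{m'}$ in $z_{m+1},\dots,z_{m+m'}$. Thus $k\ge o_m+o_{m'}$. □

**3.2. Weights.** For $1\le i\le d/2$, set $\kappa_i:=\kappa+1$ if $i=\nu+1$ and $\kappa_i:=\kappa$ otherwise. Let $K_m:=\kappa_1+\dots+\kappa_m$ and $K:=K_{\lfloor d/2\rfloor}$. Lemma 3.2 says that $K_m\le o_m$.

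Suppose that every pair $e$ of electrons is given a length $\ell(e)\in[0,1]$. With $M$ running through the matchings of $i$ pairs, and with $0^0=1$, we define
$$r_i(\ell):=\min_{|M|=i}\max_{e\in M}\ell(e),\qquad W(\ell):=\prod_{i\le d/2}r_i(\ell)^{\kappa_i}.$$
The $r_i$ are nondecreasing in $i$, and
$$W(\ell')\le\Lambda^KW(\ell)\quad\text{if }\ell'\le\Lambda\ell\text{ and }\Lambda\ge1.\tag{3.2}$$

For a set $S$ of electrons, we choose $\ell(\{a,c\})=\min\{1,|x_a-x_c|\}$ if $a,c\notin S$, and $\ell=1$ for all other pairs. The resulting functions $r_i^S(\mathbf x)$ are 2-Lipschitz and do not depend on the electrons in $S$. We put
$$w_S:=\prod_i(r_i^S)^{\kappa_i},\qquad w_{S,t}:=\prod_i(r_i^S+t)^{\kappa_i}.$$
The next lemma improves a bound by $w_{S,t}$ to a bound by $w_S$.

**Lemma 3.3.** *(i) Let $0<t\le1$. Let $u$ be continuous on $B_t(\mathbf x)$ and bounded there by some multiple of $w_S$. If*
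$$|u|\le\beta w_{S,t}(\mathbf x),\qquad|\Delta u|\le\beta t^{-1}w_S\mathcal V\qquad\text{on }B_t(\mathbf x),$$
*then $|u(\mathbf x)|\lesssim\beta w_S(\mathbf x)$, with a constant independent of that multiple.*

*(ii) For every $b\ge0$, there holds $|f(\mathbf x)|\lesssim\langle\mathbf x\rangle^{-b}w_\emptyset(\mathbf x)$.*

*Proof.* (i) For $0<s\le t$, let
$$\phi(s):=\sup_{B_s(\mathbf x)}|u|\,/\,w_{S,s}(\mathbf x).$$
The numbers $r_i=r_i^S(\mathbf x)$ divide $(0,t]$ into at most $d$ intervals, and $\phi(t)\le\beta$. It therefore suffices to prove
$$\phi(s')\lesssim\phi(s)+\beta\qquad\text{if }r_m\le s'\le s\le r_{m+1},$$
where $r_0=0$ and $r_{\lfloor d/2\rfloor+1}=1$. The claim then follows as $s'\to0$.

This bound is trivial if $s'>s/(4d)$. Otherwise, there is a point $\mathbf y$ with $|\mathbf x-\mathbf y|\le ds'$ at which $m$ disjoint pairs outside $S$ collide. We have
$$B_{s'}(\mathbf x)\subset B_{2ds'}(\mathbf y)\subset B_{s/2}(\mathbf y)\subset B_s(\mathbf x).$$
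Moreover, for $|\xi|<s/2$,
$$w_S(\mathbf y+\xi)\lesssim(|\xi|/s)^{K_m}w_{S,s}(\mathbf x),\qquad w_{S,s'}(\mathbf x)\sim(s'/s)^{K_m}w_{S,s}(\mathbf x).$$
In particular, $\operatorname{ord}_{\mathbf y}u\ge K_m$. Estimate (2.6) on $B_{s/2}(\mathbf y)$ yields
$$\sup_{B_{s'}(\mathbf x)}|u|\lesssim(\phi(s)+\beta)\,w_{S,s}(\mathbf x)\,(s'/s)^{K_m},$$
which is the desired bound.

(ii) We repeat the argument with $u=f$, $S=\emptyset$, and $t=1$. Now $\operatorname{ord}_{\mathbf y}f\ge o_m\ge K_m$, so Lemma 3.1 gives $\phi(s')\lesssim\phi(s)$. Finally, $\phi(1)\lesssim\langle\mathbf x\rangle^{-b}$. □

## 4. Mixed differences

Let $S$ be a set of electrons. For $a\in S$, we fix a step $h_a\in\mathbb R^3$ of length $t_a\in(0,1]$ and denote by $\delta_a$ the forward difference in $x_a$ with this step. We write $\delta_S^n=\prod_{a\in S}\delta_a^n$. We also fix a total order $\prec$ on $S$ such that $a\prec c$ implies $t_a\le t_c$. Subsets of $S$ inherit this order.

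A positive function $\omega$ is called *$t$-temperate* if
$$\omega(\mathbf x')\lesssim(1+|\mathbf x-\mathbf x'|/t)^\sigma\,\omega(\mathbf x)$$
with a fixed exponent $\sigma$. This property is preserved by sums, products, quotients, and translations, and by decreasing $t$.

**Lemma 4.1.** *Let $v$ be a finite linear combination of translates of $f$ in the variables of $S$. Let $a\in S$, and assume $|\Delta v|\le\omega w_S\mathcal V$ with a $t_a$-temperate function $\omega$. If $n>\sigma+K+2$, then*
$$|\delta_a^nv|\lesssim t_a\,\omega\,w_S.$$

*Proof.* Write $t=t_a$ and $u=\delta_a^nv$. Let $G$ be the fundamental solution of the Laplacian. By the decay of $f$ and Liouville's theorem, $v=G*\Delta v$. Hence $u=(\delta_a^nG)*\Delta v$.

In this convolution, the region $|\xi|\le2nt$ contributes $\lesssim t\,\omega w_{S,t}$ by (2.4). Outside of it, we have $|\delta_a^nG(\xi)|\lesssim t^n|\xi|^{2-D-n}$. The shell $|\xi|\sim2^it$ thus contributes $\lesssim2^{i(2+\sigma+K-n)}\,t\,\omega w_{S,t}$. Summing over $i$ gives $|u|\lesssim t\,\omega w_{S,t}$.

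Since $w_S$ does not depend on $x_a$, we also have $|\Delta u|\lesssim\omega(\mathbf x)w_S\mathcal V$ on $B_t(\mathbf x)$. By Lemma 3.3 (ii) and $w_\emptyset\le w_S$, the function $u$ is bounded by a multiple of $w_S$. Lemma 3.3 (i) with $\beta\sim t\,\omega(\mathbf x)$ finishes the proof. □

A mixed difference of high order is small unless every electron in $S$ is close to another particle. The following notion records these particles.

A *pattern* on $S$ is a map $\pi:T\to\{1,\dots,d\}\cup\mathcal N$, defined on a subset $T\subset S$, with two properties:

- $\pi(a)\ne a$ for all $a\in T$;
- every $c\in S\setminus T$ equals $\pi(a)$ for some $a\in T$ with $a\prec c$.

We call $a\in T$ *effective* if $\pi(a)$ is an electron and either $\pi(a)\notin S$ or $a\prec\pi(a)$. The pattern determines lengths $\ell_\pi$ as follows. A pair $\{a,c\}$ outside $S$ has length $\min\{1,|x_a-x_c|\}$. A pair $\{a,\pi(a)\}$ with effective $a$ has length $t_a$. All other pairs have length one. We then set
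$$\Omega_\pi(\mathbf x):=\langle\mathbf x\rangle^{-b}\,W(\ell_\pi)\prod_{a\in T}t_a\Big(1+\frac{|x_a-x_{\pi(a)}|}{t_a}\Big)^{-b}.\tag{4.1}$$

**Theorem 4.2.** *For every $b\in\mathbb N$ and every sufficiently large $n$, there is $n'$ such that*
$$|\delta_S^nf(\mathbf x)|\lesssim\Omega_S(\mathbf x):=\sum_\pi\ \sum_{\mathbf i\in\{0,\dots,n'\}^S}\Omega_\pi(\mathbf x+\mathbf i\mathbf h)\tag{4.2}$$
*for all $S$, all steps, and all $\mathbf x$. Here, $\pi$ runs through the patterns on $S$, and $\mathbf i\mathbf h$ shifts $x_a$ by $i_ah_a$ for $a\in S$.*

*Proof.* A difference of higher order is a combination of translates of one of lower order. So it suffices to find one $n$, and we allow $n'$ to grow during the proof. We use induction on $|S|$. The case $S=\emptyset$ is Lemma 3.3 (ii). Let $a$ be the first element of $S\neq\emptyset$, and let $t=t_a$.

*Step 1: the form of the weights.* Every pair which meets $S$ has $\ell_\pi\ge t$. Hence $r_i(\ell_\pi)=r_i^S$ if $r_i^S\le t$, and otherwise both numbers are at least $t$. This gives
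$$r_i(\ell_\pi)\sim r_i^S\,\frac{r_i(\ell_\pi)+t}{r_i^S+t}.$$
The fraction is $t$-temperate because both functions in it are 2-Lipschitz. The other factors in (4.1) are $t$-temperate as well. Thus $\Omega_S\sim\omega w_S$ with a $t$-temperate function $\omega$.

*Step 2: iteration.* We claim that for every $k\in\mathbb N_0$ there is $n$ with
$$|\delta_S^nf|\lesssim\Omega_S+t^k\langle\mathbf x\rangle^{-(d+1)b}w_S.\tag{4.3}$$
This proves the theorem. Indeed, for $k=d(b+1)$, the last term is $\lesssim\Omega_\pi$ for the pattern which maps all of $S$ to one nucleus.

For $k=0$, the claim follows from Lemma 3.3 (ii). Assume it for $k$, with $n$ so large that (4.2) holds for all proper subsets of $S$. Put $m=b+K$ and $v=\delta_S^{n+m}f$. We show below that
$$|\Delta v|\lesssim\mathcal V\big(t^{-1}\Omega_S+t^k\langle\mathbf x\rangle^{-(d+1)b}w_S\big).\tag{4.4}$$
By Step 1 and Lemma 4.1, this implies (4.3) for $k+1$ with a larger $n$.

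*Step 3: proof of (4.4).* We have $\Delta v=\delta_S^{n+m}((V-E)f)$. Terms of $V-E$ which involve no electron of $S$ commute with the differences and are covered by (4.3). It remains to treat $U=|x_c-x_{c'}|^{-1}$ with $c\in S$. If also $c'\in S$, we assume $c\prec c'$. We use Leibniz' rule
$$\delta_c^{n+m}(Ug)=\sum_{i=0}^{n+m}\binom{n+m}{i}(\delta_c^iU)\,(\delta_c^{n+m-i}g)(\cdot+ih_c).$$
Here, $|\delta_c^iU|\lesssim\mathcal V$ for all $i$, and
$$|\delta_c^iU|\lesssim\mathcal V\,\Lambda^{-m}\quad\text{for }i>m,\qquad\Lambda:=1+|x_c-x_{c'}|/t_c.\tag{4.5}$$
Shifts of $x_c$ or $x_{c'}$ by $\mathcal O(t_c)$ change $\Lambda$ only by a constant factor.

*Terms with $i>m$.* Let $S'=S\setminus\{c,c'\}$. We expand the remaining differences in $x_c$ into translates. If $c'\in S$, we do the same with $\delta_{c'}^{n+m}$, applied to the whole product. Then (4.2) for $S'$ bounds these terms by translates of $\mathcal V\Lambda^{-m}\Omega_{\pi'}$, where $\pi'$ is a pattern on $S'$.

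Adding $\pi(c):=c'$ extends $\pi'$ to a pattern $\pi$ on $S$. The pair $\{c,c'\}$ lies outside $S'$, and all other effective elements of $\pi$ are effective for $\pi'$. Therefore $\ell_{\pi'}\le\Lambda\ell_\pi$, and (3.2) gives
$$\Lambda^{-m}\Omega_{\pi'}\le t_c^{-1}\Omega_\pi\le t^{-1}\Omega_\pi.$$

*Terms with $i\le m$.* At least $n$ differences in $x_c$ remain on $f$. If $c'\notin S$, then (4.3) applies. If $c'\in S$, we use Leibniz' rule in $x_{c'}$ as well, with $i'$ differences falling on $\delta_c^iU$. For $i'\le m$, (4.3) applies again. For $i'>m$, since $t_c\le t_{c'}$, we have
$$|\delta_{c'}^{i'}\delta_c^iU|\lesssim\mathcal V\,(1+|x_c-x_{c'}|/t_{c'})^{-m}.$$
We now use (4.2) for $S\setminus\{c'\}$ and extend each of its patterns $\pi'$ by $\pi(c'):=c$. The element $c'$ is not effective, so $\ell_{\pi'}\le\ell_\pi$. These terms are thus also bounded by translates of $\mathcal Vt^{-1}\Omega_\pi$. This proves (4.4). □

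Where only disjoint pairs collide, the estimate takes a simple form.

**Corollary 4.3.** *Suppose that the only collisions at $\mathbf y^0$ are those of the disjoint electron pairs $\{a_l,c_l\}$, $l=1,\dots,L$, and let $S=\{a_1,\dots,a_L\}$. For large $n$, small steps, and $\mathbf x$ near $\mathbf y^0$, there holds*
$$|\delta_S^nf(\mathbf x)|\lesssim\prod_{l=1}^Lt_{a_l}^{\kappa+1}\Big(1+\frac{|x_{a_l}-x_{c_l}|}{t_{a_l}}\Big)^{-2}.$$

*Proof.* Take $b=2\kappa+6$. The pairs with $\pi(a_l)=c_l$ form a matching, so $W(\ell_\pi)$ supplies the factor $t_{a_l}^\kappa$ for each of them. Any other $a\in T$ contributes a factor $\lesssim t_a^b$. If $\pi(a)\in S\setminus T$ and $a\prec\pi(a)$, this is at most $t_a^{\kappa+3}t_{\pi(a)}^{\kappa+3}$. So every remaining $l$ receives the factor $t_{a_l}^{\kappa+3}$, which suffices. □

## 5. Error analysis

**5.1. Upper bound.** We use the orthonormal basis of $L^2(\mathbb R^3)$ built from Daubechies wavelets with $n$ vanishing moments [1]. The scaling functions have level $0$, and the wavelets dilated by $2^{j-1}$ have level $j\ge1$. The wavelet mask has a zero of order $n$. Hence a basis function of level $j\ge1$ is an $n$-th difference, with a step of length $2^{-j}$, of a function which is $\lesssim8^{j/2}$ and supported in a cube of side $\sim2^{-j}$.

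For $\emptyset\ne I\subset\{1,\dots,d\}$, we expand $f$ in the tensor product basis for the electrons in $I$:
$$f=\sum_\mu\Theta_\mu(\mathbf x_I)\,c_\mu(\mathbf x_{\bar I}).$$
The coefficients $c_\mu$ take values in $(\mathbb C^q)^{\otimes d}$. They are constant if $I$ contains all electrons.

**Theorem 5.1.** *Let $L=\min\{|I|,\nu\}$, and let $n$ be sufficiently large. Then the nonincreasing rearrangement $(c_k^*)$ of the numbers $\|c_\mu\|_{L^2}$ satisfies*
$$c_k^*\lesssim\big(k^{-1}(\log k)^{L-1}\big)^{(4+\kappa)/3},\qquad k\ge2.$$

*Proof.* Put $b=d(\kappa+5)+2$ and $\epsilon=1/(2d)$. Define $p_-<p_+<1$ by $3/p_\pm=4+\kappa\mp\epsilon$, and let $p$ denote either exponent.

Let $\mu$ have the levels $\mathbf j=(j_a)_{a\in I}$. Set $S=\{a\in I:j_a\ge1\}$ and $t_a=2^{-j_a}$. We move the differences from $\Theta_\mu$ to $f$ and apply Theorem 4.2. This gives
$$\|c_\mu\|_{L^2}\lesssim\sum_\pi c_{\mu,\pi},\qquad c_{\mu,\pi}:=\Big\||Q_\mu|^{-1/2}\int_{Q_\mu}\Omega_\pi\,\mathrm d\mathbf x_I\Big\|_{L^2}.$$
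Here, $Q_\mu$ is a product of cubes of sides $\sim2^{-j_a}$, enlarged to absorb the shifts. For fixed $\mathbf j$, these boxes have bounded overlap. There are only finitely many triples $(S,\prec,\pi)$, so we may fix one of them.

*Step 1: leading electrons.* We call $a\in T$ *leading* if $\pi(a)$ is an electron and $\{a,\pi(a)\}$ is disjoint from $\{a',\pi(a')\}$ for all $a'\in T$ with $a'\prec a$. Let $a_1\prec\dots\prec a_m$ be the leading electrons. Their pairs form a matching.

Leading electrons are effective. Indeed, any element of $S$ which precedes $a$ belongs to some pair $\{a',\pi(a')\}$ with $a'\prec a$. Hence $r_l(\ell_\pi)\le t_{a_l}$, and
$$\Omega_\pi\lesssim\prod_{l=1}^mt_{a_l}^{\kappa_l}\prod_{a\in T}t_a\ \sum_{i\ge0}2^{-ib}\,1_{A_i},$$
where
$$A_i:=\{\mathbf x:\ |\mathbf x|\le2^i,\ |x_a-x_{\pi(a)}|\le2^it_a\text{ for all }a\in T\}.$$

*Step 2: fixed levels.* We need three properties of $A_i$. First, since the leading pairs are disjoint,
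$$|A_i|\lesssim8^{di}\prod_lt_{a_l}^3.$$

Second, on $A_i$ every non-leading $a\in S$ is at distance $\lesssim2^it_a$ from a nucleus or from a preceding leading electron. This follows by induction along $\prec$. So, once the cubes of the leading electrons are chosen, there are $\lesssim8^i$ choices for every other cube. The number of boxes $Q_\mu$ of level $\mathbf j$ which meet the projection of $A_i$ is therefore
$$\lesssim8^{di}\prod_lt_{a_l}^{-3}.$$

Third, for each $c\in S\setminus T$, fix $a(c)\prec c$ with $\pi(a(c))=c$. For fixed $\mathbf x_{\bar I}$, the set $A_i$ occupies a fraction $\lesssim8^i\varrho^3$ of $Q_\mu$, where
$$\varrho:=\min_{c\in S\setminus T}t_{a(c)}/t_c,$$
and $\varrho:=1$ if $T=S$.

We apply the Cauchy–Schwarz inequality in $Q_\mu$, then Hölder's inequality in $\mu$, and sum the $p$-th powers over $i$. The sum converges because $b>3d/p+3/2$. We arrive at
$$\Big(\sum_{\mu\text{ of level }\mathbf j}c_{\mu,\pi}^p\Big)^{1/p}\lesssim\varrho^{3/2}\prod_{l=1}^mt_{a_l}^{4+\kappa_l-3/p}\prod_{a\in T\text{ not leading}}t_a.\tag{5.1}$$

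*Step 3: summation over the levels.* Since $m\le|I|$, the case $m>L$ occurs only if $L=\nu$. Then $\kappa_{L+1}=\kappa+1$, and
$$\prod_{l>L}t_{a_l}^{4+\kappa_l-3/p}\le t_{a_{L+1}}\prod_{l>L}t_{a_l}^{-\epsilon}\le\prod_{l>L}t_{a_l}^{\epsilon}.$$
Let $T_0=\{a_l:l\le\min\{m,L\}\}$ and $J(\mathbf j)=\sum_{a\in T_0}j_a$. The right-hand side of (5.1) is at most
$$2^{(3/p-4-\kappa)J(\mathbf j)}\prod_{a\in T\setminus T_0}2^{-\epsilon j_a}\prod_{c\in S\setminus T}2^{-\epsilon(j_{a(c)}-j_c)}.$$
The sums over the levels outside $T_0$ are geometric, and $|T_0|\le L$. Consequently,
$$\sum_{\mu:\,J(\mathbf j)=J}c_{\mu,\pi}^p\lesssim(1+J)^{L-1}2^{(3-(4+\kappa)p)J}.$$
Given $J_0\in\mathbb N$, we use Chebyshev's inequality with $p_-$ for $J\le J_0$ and with $p_+$ for $J>J_0$. This yields
$$\#\{\mu:c_{\mu,\pi}>2^{-(4+\kappa)J_0}\}\lesssim8^{J_0}J_0^{L-1},$$
which implies the assertion. □

**5.2. Lower bound.** Now let $\emptyset\ne I\subsetneq\{1,\dots,d\}$ and $L=\nu_I$. We choose disjoint pairs $\{a_l,c_l\}$, $l=1,\dots,L$, with $a_l\in I$ and $c_l\in\bar I$. As coordinates, we use $z_l=x_{a_l}-x_{c_l}$ together with the positions of all electrons except the $a_l$.

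For $1\le m\le L$, let $P_m$ be the Taylor polynomial of order $m\kappa$ of $f$ at a point $\mathbf y$ with $z_1=\dots=z_m=0$. We set $P_0=f$. Lemma 3.3 (ii) implies
$$|f|\lesssim|z_1|^\kappa\cdots|z_m|^\kappa,\tag{5.2}$$
and $P_m$ inherits this bound. Thus $P_m$ is a polynomial in $z_1,\dots,z_m$ alone and is homogeneous of degree $\kappa$ in each of them. Its coefficients depend continuously on $\mathbf y$, since $P_m$ is the uniform limit of $s^{-m\kappa}f(\mathbf y+s\,\cdot)$ as $s\to0$.

The terms of $\Delta P_m=2\sum_l\Delta_{z_l}P_m=0$ have different multi-degrees. Hence $P_m$ is harmonic in each $z_l$, which gives
$$\Delta(\gamma|z_l|P_m)=\frac{P_m}{|z_l|}\quad\text{for }l\le m,\qquad\gamma:=\frac1{4\kappa+4}.\tag{5.3}$$
The next lemma is a cusp condition for the coefficient $P_{m-1}$.

**Lemma 5.2.** *Suppose that $z_1=\dots=z_m=0$ at $\mathbf y$ and that all other distances occurring in $V$ are at least $\rho\in(0,1]$ there. If only $z_1,\dots,z_m$ vary and $0<|z_m|<1/4$, then*
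$$P_{m-1}=\gamma|z_m|P_m+Q_m+\mathcal O\Big(\rho^{-1}|z_m|^{\kappa+3/2}\prod_{l<m}|z_l|^\kappa\Big),$$
*where $Q_m$ is a polynomial of degree at most $\kappa+1$ in $z_m$.*

*Proof.* Consider the function $v=f-(1+\gamma\sum_{l\le m}|z_l|)P_m$, with the coefficients of $P_m$ frozen at $\mathbf y$. Let $V'=V-\sum_{l\le m}|z_l|^{-1}$. By (5.3),
$$\Delta v=\sum_{l\le m}\frac{f-P_m}{|z_l|}+(V'-E)f.$$
At $\mathbf y+\xi$, we have $|V'-E|\lesssim\rho^{-1}|\xi|\mathcal V$. This is clear for $|\xi|\ge\rho/4$, and otherwise it follows from $\mathcal V\gtrsim|\xi|^{-1}$. Lemma 3.1 gives $|f-P_m|\lesssim|\xi|^{m\kappa+1/2}$. Hence
$$|\Delta v|\lesssim\mathcal V\big(|f-P_m|+\rho^{-1}|\xi||f|\big)\lesssim\rho^{-1}|\xi|^{m\kappa+1/2}\,\mathcal V\qquad\text{for }|\xi|<1.\tag{5.4}$$
Lemma 2.1 provides a harmonic polynomial $\widetilde P$ of degree at most $m\kappa+1$ with
$$|v-\widetilde P|\lesssim\rho^{-1}|\xi|^{m\kappa+3/2}.$$

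Let $\mathbf y'$ arise from $\mathbf y$ by moving the electron $a_m$ by $z_m$. Put $s=|z_m|$ and $k=(m-1)\kappa$. By (5.2), there holds $|f|+|P_m|\lesssim s^\kappa|\xi'|^k$ at $\mathbf y'+\xi'\in B_s(\mathbf y')$. So (2.6) applies to $f-P_m$ on this ball with $\beta\sim s^{m\kappa+1/2}$, and shows
$$|f-P_m|\lesssim s^{\kappa+1/2}|\xi'|^k.$$
We insert this into the first bound of (5.4). Then Lemma 2.1 applies to $v-\widetilde P$ on $B_s(\mathbf y')$ with order $k$ and $\beta\sim\rho^{-1}s^{m\kappa+3/2}$. Its Taylor coefficients of degree $k$ at $\mathbf y'$ are therefore $\mathcal O(\rho^{-1}s^{\kappa+3/2})$.

The Taylor polynomial of order $k$ of $v$ at $\mathbf y'$ is $P_{m-1}-(1+\gamma|z_m|)P_m$, with $z_m$ frozen. The Taylor coefficients of degree $k$ of $\widetilde P$ are polynomials of degree at most $\kappa+1$ in $z_m$. Comparing the terms of degree $\kappa$ in each of $z_1,\dots,z_{m-1}$ proves the lemma. □

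**Proposition 5.3.** *For $k\ge2$, there holds $\lambda_I(k)\gtrsim\big(k^{-1}(\log k)^{L-1}\big)^{(8+2\kappa)/3}$.*

*Proof.* *Step 1: test functions.* Since $o_L=L\kappa$, there is a point $\mathbf y^0$ with $z_1=\dots=z_L=0$ at which $P_L\ne0$. By continuity, we may assume that no other collision occurs there. We keep one spin component in which $P_L\ne0$. This does not increase the singular values. Let
$$\Phi(z_1,\dots,z_L):=\gamma^L|z_1|\cdots|z_L|\,P_L(z_1,\dots,z_L),$$
with $P_L$ taken at $\mathbf y^0$.

Fix $n\ge\kappa+2$ as in Corollary 4.3, and let $\partial$ be the derivative in the first coordinate of $\mathbb R^3$. The map $P\mapsto\partial^{n+1}(|z|P(z))$ is injective on polynomials, because $|z|$ is not rational on any line which misses the origin. Tensor products of injective maps are injective. Hence $\partial_{z_1}^{n+1}\cdots\partial_{z_L}^{n+1}\Phi\ne0$ at some point $(z_1^0,\dots,z_L^0)$ with all $z_l^0\ne0$.

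Let $\delta$ be a difference with a small step in the first coordinate, and let $\varphi\in C_c^\infty(\mathbb R^3)$ be a sufficiently narrow mollifier. Then
$$\theta_l:=\delta^n\varphi(\cdot-z_l^0)\qquad\text{and}\qquad\vartheta:=\delta\varphi$$
have disjoint supports for each $l$, and
$$C_0:=\iint\Phi(u_1-u_1',\dots,u_L-u_L')\prod_l\theta_l(u_l)\vartheta(u_l')\,\mathrm d\mathbf u\,\mathrm d\mathbf u'\ne0.$$

We choose first a small $\eta>0$ and then a large $j_0$. For large $J$, consider all indices $\mu=(j_l,k_l)_{l\le L}$ with $j_l\in\mathbb N$ and $k_l\in\mathbb Z^3$ such that
$$\sum_lj_l=J,\qquad j_L\ge j_0,\qquad j_m\ge4(\kappa+2)\sum_{l>m}j_l,\qquad|2^{-j_l}k_l-y^0_{c_l}|\le\eta\tag{5.5}$$
for all $l$ and $m$. Their number is $R\sim8^JJ^{L-1}$. We define
$$X_\mu:=\zeta\prod_l8^{j_l/2}\theta_l(2^{j_l}x_{a_l}-k_l),\qquad Y_\mu:=\zeta'\prod_l8^{j_l/2}\vartheta(2^{j_l}x_{c_l}-k_l).$$
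Here, $\zeta$ and $\zeta'$ are the $L^1$-normalized indicator functions of $\eta$-balls around $\mathbf y^0$ in the remaining variables of $I$ and $\bar I$, respectively. They equal one if no variables remain.

The dyadic dilates and translates of a $C_c^\infty$-function with mean zero satisfy Bessel's inequality with a finite constant [1, Chapter 3]. So do their tensor products. Therefore, the singular values of the $R\times R$ matrix
$$B_{\mu\mu'}:=\int f\,X_\mu Y_{\mu'}\,\mathrm d\mathbf x$$
satisfy $\sigma_k(B)\lesssim\sqrt{\lambda_I(k)}$.

*Step 2: the diagonal of $B$.* Put $\tau=2^{-(4+\kappa)J}$. On the support of $X_\mu Y_\mu$, we have $|z_l|\sim2^{-j_l}$. Thus Lemma 5.2 applies with $\rho\sim2^{-j_{m+1}}$, where $j_{L+1}:=0$.

We integrate successively over $z_1,\dots,z_L$ and use Lemma 5.2 in each step. The terms $Q_m$ drop out, since $\theta_m$ annihilates polynomials of degree $\kappa+1$. The error of the $m$-th step contributes to $B_{\mu\mu}$ at most a constant times
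$$\tau\,2^{-j_m/2+(\kappa+2)\sum_{l>m}j_l}\le\tau\,2^{-j_0/4},$$
where we used (5.5). In the end, $f$ has been replaced by $\gamma^L|z_1|\cdots|z_L|P_L$. The coefficients of $P_L$ are arbitrarily close to those at $\mathbf y^0$ if $\eta$ is small and $j_0$ is large. Scaling gives $\int\Phi X_\mu Y_\mu=C_0\tau$. We conclude that
$$|B_{\mu\mu}|\ge|C_0|\tau/2.$$

*Step 3: the rows of $B$.* Moving the differences from $X_\mu$ to $f$, Corollary 4.3 yields, near $\mathbf y^0$,
$$\Big|\int fX_\mu\,\mathrm d\mathbf x_I\Big|\lesssim\prod_l2^{-(\kappa+5/2)j_l}\big(1+|2^{j_l}x_{c_l}-k_l|\big)^{-2}.$$
The $L^2$-norm of the right-hand side over this neighbourhood is $\lesssim\tau$. Bessel's inequality gives $\sum_{\mu'}|B_{\mu\mu'}|^2\lesssim\tau^2$. Hence $\sum_k\sigma_k(B)^2\le C_1R\tau^2$.

The trace norm dominates the sum of the moduli of the diagonal entries. For every $k<R$, we therefore have
$$\tfrac12|C_0|R\tau\le\sum_{i}\sigma_i(B)\le\sqrt{C_1kR}\,\tau+R\,\sigma_{k+1}(B).$$
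Taking for $k$ a small fixed fraction of $R$, we obtain $\lambda_I(k+1)\gtrsim\tau^2$. Since $R\sim8^JJ^{L-1}$, $J$ is any large integer, and $\lambda_I$ is monotone, the assertion follows. □

**5.3. The decay of the eigenvalues.** We can now state the main result.

**Theorem 5.4.** *Let $f$ be a bound state in the sense of Section 2.2, and let $\kappa$ and $\nu$ be given by (3.1). For every $\emptyset\ne I\subsetneq\{1,\dots,d\}$ and $\nu_I=\min\{|I|,d-|I|,\nu\}$, there holds*
$$\lambda_I(k)\sim\Big(\frac{(\log k)^{\nu_I-1}}k\Big)^{(8+2\kappa)/3},\qquad e_I(R)\sim R^{-(5+2\kappa)/6}(\log R)^{(\nu_I-1)(4+\kappa)/3}$$
*for all $k,R\ge2$.*

*Proof.* The lower bound for $\lambda_I$ is Proposition 5.3. For the upper bound, we may assume $|I|\le d-|I|$. The $R$ largest terms of the wavelet expansion form an approximation of rank at most $q^{|I|}R$. Theorem 5.1 therefore gives the upper bound for $e_I$. The inequality $k\lambda_I(2k)\le e_I(k)^2$ transfers it to $\lambda_I$. Summing the eigenvalues gives the lower bound for $e_I$. □

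## 6. Cost complexity

**6.1. Hierarchical ranks.** For small $\varepsilon>0$, we abbreviate
$$\mathcal R_L(\varepsilon):=\varepsilon^{-6/(5+2\kappa)}\,|\log\varepsilon|^{(L-1)(8+2\kappa)/(5+2\kappa)}.$$

**Corollary 6.1.** *Let $f$ be a bound state, and fix any binary dimension tree. The truncated hierarchical tensor decomposition attains the $L^2$-error $\varepsilon$ with ranks $R_I\sim\mathcal R_{\nu_I}(\varepsilon)$. Conversely, every approximation with error at most $\varepsilon$ has rank $\gtrsim\mathcal R_{\nu_I}(\varepsilon)$ in every vertex $I\in\mathcal T$.*

*Proof.* By (2.3), the conditions $e_I(R_I)\le\varepsilon/\sqrt{2d}$ are sufficient. The conditions $e_I(R_I)\le\varepsilon$ are necessary. Now apply Theorem 5.4. □

From the leaves to the root, the ranks thus grow only by powers of the logarithm. For $d\ge3$, storing the full core tensors costs essentially $\varepsilon^{-18/(5+2\kappa)}$, and no binary tree improves this exponent.

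**6.2. Canonical ranks.** The same estimates settle the approximation by sums of products of one-electron functions.

**Corollary 6.2.** *Let $f$ be a bound state. The least number of elementary tensors whose sum approximates $f$ with $L^2$-error $\varepsilon$ is $\sim\mathcal R_\nu(\varepsilon)$. This order is attained by the best terms in a tensor product basis of Daubechies wavelets with sufficiently many vanishing moments. If $f$ is antisymmetric, the least number of Slater determinants has the same order.*

*Proof.* The upper bound is Theorem 5.1 with $I=\{1,\dots,d\}$, as each term consists of at most $q^d$ elementary tensors. The lower bound is Theorem 5.4 with $|I|=\lfloor d/2\rfloor$, for which $\nu_I=\nu$. Antisymmetrization is an orthogonal projection which maps elementary tensors to multiples of Slater determinants. Conversely, a Slater determinant consists of $d!$ elementary tensors. □

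Hence, the canonical rank has the same order as the rank at a balanced splitting, although the latter allows arbitrary functions of half of the electrons.

**6.3. Examples.** If $f$ is antisymmetric in the positions, as for spin-polarized electrons, then $\kappa\ge1$. Theorem 5.4 gives
$$\lambda_I(k)\lesssim\big(k^{-1}(\log k)^{\min\{|I|,\,d-|I|\}-1}\big)^{10/3}.\tag{6.1}$$
The next result shows that this bound is attained for all $I$ at once.

**Proposition 6.3.** *Let $q\in\{1,2\}$ and $d=q(1+4+\dots+s^2)\ge2$ for some $s\in\mathbb N$. Let $f$ be the fermionic ground state for a single nucleus of sufficiently large charge $Z$. Then $\nu=\lfloor d/2\rfloor$. Moreover, $\kappa=1$ if $q=1$, and $\kappa=0$ if $q=2$.*

*Proof.* After rescaling by $Z$, the nucleus has charge one and the repulsion carries the factor $1/Z$. Without repulsion, the ground state energy is simple and isolated. Its eigenfunction $f_\infty$ is the Slater determinant of the first $s$ hydrogen shells.

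By perturbation theory, the normalized ground states $f_Z$ converge to $f_\infty$ in $L^2$ for a suitable choice of phases. They are uniformly bounded [16], and the constants in Lemma 3.1 are uniform in $Z$. So a bound (2.6) along a sequence $Z\to\infty$ passes to the limit. At a fixed point $\mathbf y$ where $f_\infty$ has finite order, we thus have $\operatorname{ord}_{\mathbf y}f_Z\le\operatorname{ord}_{\mathbf y}f_\infty$ for large $Z$.

For $q=2$, one spin component of $f_\infty$ is a multiple of $g(x_1,x_3,\dots)\,g(x_2,x_4,\dots)$ with $g\not\equiv0$. It does not vanish identically on $\Sigma_{d/2}$, so $o_{d/2}=0$.

For $q=1$, let $m=\lfloor d/2\rfloor$. The quotient of two linearly independent orbitals is not locally constant. Hence, on any space of orbitals of dimension at least two, the value and a suitable directional derivative at a suitable point away from the nucleus are independent functionals. We pass to their common kernel and repeat this $m$ times, adding one point value if $d$ is odd. This produces $d$ independent functionals on the span of the orbitals. Up to a nonzero factor, their determinant is a derivative of order $m$ of $f_\infty$ at a point of $\Sigma_m$. Hence $o_m\le m$. Together with $o_m\ge m\kappa$ and $\kappa\ge1$, this proves the claim. □

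For these ions, the sharp orders are as follows, where $L=\min\{|I|,d-|I|\}$.

| State | Eigenvalues $\lambda_I(k)$ | Rank $R_I$ for accuracy $\varepsilon$ |
|---|---|---|
| two spin states | $k^{-8/3}(\log k)^{8(L-1)/3}$ | $\varepsilon^{-6/5}\lvert\log\varepsilon\rvert^{8(L-1)/5}$ |
| spin-polarized | $k^{-10/3}(\log k)^{10(L-1)/3}$ | $\varepsilon^{-6/7}\lvert\log\varepsilon\rvert^{10(L-1)/7}$ |

## 7. Conclusion

We have determined the order of the hierarchical and canonical ranks in $L^2$ for all exponentially decaying symmetric or antisymmetric eigenfunctions of atoms and molecules. The algebraic rate is fixed by the vanishing at a single collision. The logarithmic factor counts how many collisions across the splitting can occur at once without additional vanishing. Collisions of three or more particles and the cusps at the nuclei affect neither exponent.

Our results concern a fixed state and $\varepsilon\to0$. We have not tracked how the constants depend on $d$, so it is the rate, and not the total cost, which is shown to be free of the curse of dimension. We have also not proven that the quotient of the two sides of (1.1) converges.

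## Appendix A. Proof of Lemma 2.1

For $t\le1$, the function $t\mathcal V(\mathbf y+t\,\cdot)$ is bounded by a Coulomb weight with the same number of subspaces. We may thus assume $\mathbf y=0$ and $t=\beta=1$.

Let $G_k(\xi,\xi')$ be the Taylor polynomial of degree $k$ of $\xi\mapsto G(\xi-\xi')$ at the origin. It is harmonic in $\xi$. We define
$$v(\xi):=\int_{B_1(0)}\big(G(\xi-\xi')-G_k(\xi,\xi')\big)\Delta u(\xi')\,\mathrm d\xi'.$$
By (2.4), the integral of $|\Delta u|$ over a dyadic shell $|\xi'|\sim s$ is $\lesssim s^{D+k-3/2}$.

For $|\xi'|\ge2|\xi|$, the kernel is $\lesssim|\xi|^{k+1}s^{1-D-k}$. Such a shell contributes $\lesssim|\xi|^{k+1}s^{-1/2}$.

For $|\xi'|<2|\xi|$, we have $|G_k|\lesssim|\xi|^ks^{2-D-k}$, which gives a contribution $\lesssim|\xi|^ks^{1/2}$ per shell. By (2.4), the term $G(\xi-\xi')$ contributes $\lesssim|\xi|^{k+1/2}$ on this whole region.

Summing over the shells, we find $|v(\xi)|\lesssim|\xi|^{k+1/2}$. The function $u-v$ is harmonic and $\lesssim1$ on $B_1(0)$. Its Taylor polynomial $P$ of degree $k$ therefore satisfies (2.5). If $\operatorname{ord}_0u\ge k$, then (2.5) excludes terms of degree less than $k$, and (2.6) follows. □
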